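# A Short Derivation of the Distribution of the Weighted Runs Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact distribution of the weighted runs statistic of Beaujean and Caldwell is rederived for arbitrary weights, and in particular for the $\chi^2$ weights of normal observations. When runs of length zero are kept, the derivation needs only one use of independence and one multinomial coefficient. The resulting sum for $N$ observations is indexed by the partitions of $N+1$. The partition identity that fixes its computational cost is therefore read off from the same equation.

## 1. Introduction

A model for ordered data can fit well on average and still fail over a short stretch of observations. To detect such a failure one needs a *test statistic* that takes the order into account. To judge its significance one needs the distribution of that statistic under the model $\mathcal H$.

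Call an observation $X_i$ a *success*, S, if it lies above its expected value, and a *failure*, F, otherwise. Beaujean and Caldwell [1] construct a statistic $T$ from $X_1,\dots,X_N$ as follows:

1. Find the *success runs*, i.e. the maximal intervals $I$ of consecutive successes.
2. Give each run a real weight $w_I$, a measurable function of the observations in $I$.
3. Let $T$ be the maximum of these weights.

Their main result expresses the distribution of $T$ as a triple sum [1, Eqs. (16), (17)], whose number of terms is one less than the number of partitions of $N+1$ [1, Prop. 1]. The formula is the basis of the extrapolation to long spectra in [2], and is restated in [3, App. G].

In this paper both statements are obtained from a single equation. The combinatorial tools are known. The joint law of the numbers of runs of each length is due to Mood [4]. The coding of binary sequences by compositions goes back to MacMahon [5], and possibly empty runs between failures are a standard device for the longest run; see e.g. [6]. Closest to our argument are Nej and Reddy [7, Sec. 4.1], who observe that binary sequences of length $N$ with the same run lengths correspond to the orderings of one partition of $N+1$. Holst and Konstantopoulos [8] obtain a generating function and a recursion for the run counts by splitting at the first failure. Our contribution is to apply the coding directly to the weighted event $\{T<t\}$, which makes the intermediate steps of [1] unnecessary. The proofs use no result from [1]–[8].

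The distribution is derived in sec. 2, first for general weights and then for normal observations. Sec. 3 works out a small case, and sec. 4 compares the argument with the earlier ones. The terms are counted in the appendix.

## 2. Runs statistic

Fix $N\ge1$ and a real threshold $t=T_{obs}$. The hypothesis $\mathcal H$ consists of three assumptions:

1. The observations are independent.
2. Each is a success with probability $1/2$.
3. For an interval $I$ of $l\ge1$ indices, the probability
$$q_l\equiv P(w_I<t\mid \text{all observations in } I \text{ are successes})$$
depends on $I$ only through $l$.

This is the general setting of [1], where $q_l$ is written $P(w_l<T_{obs}\mid l)$ and the third assumption is implicit in that notation. We put $q_0=1$, and $T=-\infty$ if there is no success. Following [1], $P(T<t\mid N)$ denotes the probability *conditional on at least one success*. The sequence without successes has probability $2^{-N}$, so

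$$P(T<t\mid N)=\frac{2^N P(T<t)-1}{2^N-1}. \tag{1}$$

The $p$-value is $1-P(T<t\mid N)$.

**Theorem** (Beaujean and Caldwell). *Under $\mathcal H$,*

$$P(T<t\mid N)=\frac1{2^N-1}\sum_{r=1}^{N}\ \sum_{M=1}^{\min(r,\,N-r+1)}\ \sum_{\pi}\ (N-r+2-M)_M\prod_{l=1}^N\frac{q_l^{\,n_l}}{n_l!}. \tag{2}$$

*Here $\pi$ ranges over the partitions of $r$ into $M$ parts, $n_l$ is the number of parts of $\pi$ equal to $l$, and $(x)_M=x(x+1)\cdots(x+M-1)$.*

The idea is to append one formal F to the sequence of outcomes and to *cut after every F*. For instance,

$$\mathrm{SSFFSFS}\ \longmapsto\ \mathrm{SSF}\,|\,\mathrm{F}\,|\,\mathrm{SF}\,|\,\mathrm{SF}.$$

Each block carries its own separator, so the blocks can be put in any order.

*Proof.* With an F appended, a sequence $\xi$ of $N$ outcomes has the unique form $\mathrm S^{l_1}\mathrm F\cdots \mathrm S^{l_k}\mathrm F$. The sequences thus correspond bijectively to the lists $(l_1,\dots,l_k)$ of integers $l_j\ge0$ with $\sum_j(l_j+1)=N+1$.

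The event that $\xi$ occurs and $T<t$ imposes a condition of probability $1/2$ at each failure of $\xi$, and a condition of probability $2^{-l}q_l$ on each run of length $l$. These conditions involve disjoint sets of observations, hence

$$P(\xi\text{ occurs},\ T<t)=2^{-N}q_{l_1}\cdots q_{l_k}. \tag{3}$$

The number of lists having $n_l$ entries equal to $l$, for $l=0,\dots,N$, is a multinomial coefficient. Summing (3) over all lists therefore gives

$$\boxed{\,2^NP(T<t)=\sum_{n_0+2n_1+\dots+(N+1)n_N=N+1}\frac{(n_0+\dots+n_N)!}{n_0!\cdots n_N!}\ q_1^{n_1}\cdots q_N^{n_N}\,} \tag{4}$$

with integers $n_l\ge0$.

It remains to match the notation of (2). Put $r=\sum_{l\ge1}l\,n_l$ and $M=\sum_{l\ge1}n_l$, so that $(n_1,\dots,n_N)$ describes a partition $\pi$ of $r$ into $M\le r$ parts. The constraint in (4) reads $n_0=N-r+1-M$. Thus $\pi$ occurs exactly once if $M\le N-r+1$, and otherwise not at all. Moreover,

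$$\frac{(n_0+M)!}{n_0!}=(n_0+1)_M=(N-r+2-M)_M .$$

The term with $M=0$ equals $1$ and is subtracted in (1). The remaining terms are those of (2). $\square$

Now take independent $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$, and set $Z_i=(X_i-\mu_i)/\sigma_i$ and $w_I=\sum_{i\in I}Z_i^2$. By symmetry, the signs of the $Z_i$ are independent of their squares. Conditioning on successes therefore leaves $w_I$ distributed as a sum of $l$ squared independent standard normal variables, which is the definition of $\chi^2_l$. So $\mathcal H$ holds, and for $t\ge0$ Eq. (2) applies with

$$q_l=P(\chi^2_l<t)=\frac{\gamma(l/2,\,t/2)}{\Gamma(l/2)},\qquad \gamma(a,x)=\int_0^x s^{a-1}e^{-s}\,\mathrm ds. \tag{5}$$

Equations (2) and (5) are Eqs. (16) and (17) of [1].

## 3. Example

For $N=5$ the sum (4) has one term for each of the eleven partitions of $6$. A part $l+1$ contributes the factor $q_l$, and the coefficient is the number of distinct orderings of the parts.

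| Partition | Term | Partition | Term |
|---|---|---|---|
| $6$ | $q_5$ | $3+1+1+1$ | $4q_2$ |
| $5+1$ | $2q_4$ | $2+2+2$ | $q_1^3$ |
| $4+2$ | $2q_1q_3$ | $2+2+1+1$ | $6q_1^2$ |
| $4+1+1$ | $3q_3$ | $2+1+1+1+1$ | $5q_1$ |
| $3+3$ | $q_2^2$ | $1+1+1+1+1+1$ | $1$ |
| $3+2+1$ | $6q_1q_2$ | | |

The coefficients add up to $2^5$, as they must. For normal observations and $t=6.8$, Eq. (5) gives

$$(q_1,\dots,q_5)\approx(0.9909,\ 0.9666,\ 0.9214,\ 0.8532,\ 0.7641).$$

The ten nonconstant terms sum to about $29.43$, so $p\approx1-29.43/31\approx0.051$. This agrees with the rounded 5% critical value $6.8$ in [1, Table 1].

## 4. Discussion

The derivation in [1] has four stages, and each is now shortened or absent.

1. It conditions on the numbers of successes and of runs, and then on an equivalence class of sequences. This introduces an auxiliary count $R(M,r\mid N)$ that later cancels. Eq. (3) gives the joint probability directly.
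2. It counts each class by ordering the runs, reserving separating failures, and distributing the other failures with an urn formula. Here the blocks are ordered without restriction, and the range of $M$ comes from $n_0\ge0$.
3. It obtains (5) by spherical coordinates, from a claim about normal variables truncated to arbitrary intervals. That claim is too general: a normal variable truncated to $[0,1]$ has a bounded square, which cannot follow the $\chi^2_1$ law. Only the half-line is needed, and there sign symmetry suffices.
4. It counts the terms in a separate argument, using identities for restricted partitions quoted from the theory of Ferrers diagrams. Here the index set of (4) is already the set of partitions of $N+1$.

One could also reach (4) from the generating function in [8, Thm. 2]. That route randomizes the sample size, proves and solves a regeneration identity, conditions on the run counts to insert the weights, and extracts a coefficient from a geometric series. The extraction still requires the multinomial count, which is the only count made here.

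For numerical work it is better not to collect the terms of (3). Let $c_m$ be the sum of $q_{l_1}\cdots q_{l_k}$ over all lists with $\sum_j(l_j+1)=m$. Removing the first entry of the list gives

$$c_0=1,\qquad c_m=\sum_{l=0}^{m-1}q_l\,c_{m-1-l},\qquad P(T<t\mid N)=\frac{c_{N+1}-1}{2^N-1}. \tag{6}$$

Given the $q_l$, the exact $p$-value thus costs $\mathcal O(N^2)$ arithmetic operations. We claim no novelty for (6). Up to scaling it is a specialization of [8, Cor. 10], and [3, App. G] also refers to an exact recursion for $T$.

## Appendix

### Integer Partitions and the Number of Terms

The cost of evaluating (2) as written is governed by its number of terms, $\nu(N)$.

**Definition 1.** A *partition* of $n$ is an unordered collection of positive integers with sum $n$. Equivalently, it is a solution of $m_1+2m_2+\dots+nm_n=n$ in integers $m_j\ge0$, where $m_j$ counts the parts equal to $j$. We write $\mathrm{Part}(n)$ for the number of partitions of $n$, and $\mathrm{Part}(n,M)$ for the number with exactly $M$ parts.

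As in [1], two sequences of outcomes are called *equivalent* if they have the same number of success runs of each positive length.

**Proposition 1** ([1, Prop. 1]). *For $N\ge1$,*

$$\nu(N)\equiv\sum_{r=1}^N\ \sum_{M=1}^{\min(r,\,N-r+1)}\mathrm{Part}(r,M)=\mathrm{Part}(N+1)-1. \tag{A.1}$$

*This is also the number of equivalence classes of sequences of length $N$ that contain a success.*

*Proof.* By Definition 1, the sum (4) has $\mathrm{Part}(N+1)$ terms. Each collects exactly one equivalence class, because $n_1,\dots,n_N$ determine $n_0$. In passing to (2), only the term of the sequence without successes was removed. $\square$

The theorem of Hardy and Ramanujan [9] states that $\mathrm{Part}(n)\sim \exp\big(\pi\sqrt{2n/3}\big)/(4\sqrt3\,n)$ as $n\to\infty$. Inserting it in (A.1), as is done in [1], gives the growth rate.

**Corollary 1.** *As $N\to\infty$,*

$$\nu(N)\sim\frac{\exp\big(\pi\sqrt{2(N+1)/3}\big)}{4\sqrt3\,(N+1)}. \tag{A.2}$$

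## References

Equation and statement numbers refer to the arXiv versions.

[1] F. Beaujean, A. Caldwell, A test statistic for weighted runs, J. Statist. Plann. Inference 141 (2011) 3437; arXiv:1005.3233.

[2] F. Beaujean, A. Caldwell, O. Reimann, Is the bump significant? An axion-search example, arXiv:1710.06642 (2017).

[3] S. Mukherjee, A. Caldwell, A general signal-agnostic test for narrow signals on unknown backgrounds, arXiv:2612.02490 (2026).

[4] A. M. Mood, The distribution theory of runs, Ann. Math. Statist. 11 (1940) 367–392.

[5] P. A. MacMahon, Memoir on the theory of the compositions of numbers, Phil. Trans. R. Soc. London A 184 (1893) 835–901.

[6] J. Oh, N. Sapargali, Longest run for $q$-binary trials, arXiv:2611.27828 (2026).

[7] M. Nej, A. Satyanarayana Reddy, Binary strings of length $n$ with $x$ zeros and longest $k$-runs of zeros, arXiv:1707.02187 (2017).

[8] L. Holst, T. Konstantopoulos, Runs in coin tossing: a general approach for deriving distributions for functionals, arXiv:1407.6831 (2014).

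[9] G. H. Hardy, S. Ramanujan, Asymptotic formulae in combinatory analysis, Proc. London Math. Soc. (2) 17 (1918) 75–115.
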